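\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Ex}{\mathbb{E}}

\title{A Memory Threshold for Multi-Pass\\ Private Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the passes and memory needed to privately maximize a monotone submodular function of sensitivity $1$ over $n$ elements, subject to a cardinality constraint $k$. Offline, additive error $O(k\log n/\varepsilon)$ is possible, whereas the one-pass algorithm of Chaturvedi, Nguyen and Nguyen incurs $\tilde O(k^{3/2}/\varepsilon)$. We show that no constant number of passes closes this gap in small memory, and we determine the memory exponent at which it does close. With $p$ passes and memory below about $(n/k)^{1/p}$, every constant-factor approximation has additive error $\Omega(k^{1+1/(3^p-1)}/\varepsilon)$, and $\Omega(k^{1+1/(2^p-1)}/\varepsilon)$ under pure privacy. With memory $\tilde O(kn^{1/p})$, we achieve error $\tilde O(k/\varepsilon)$. For approximation factors above $1/2$ the lower bounds survive one more pass. In particular, $\tilde\Theta(k^{3/2}/\varepsilon)$ is the optimal two-pass error for every factor strictly between $1/2$ and $5/9$.
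\end{abstract}

\section{Introduction}

Suppose that a hospital wants to publish a panel of $k$ diagnostic markers, chosen from a public catalogue that is too large to hold at once. The quality of a panel is measured on patient records, and the published panel must not expose any one patient. The catalogue can be scanned several times, but every scan is expensive. How many scans does the hospital need in order to do as well as it could with the whole catalogue in hand? Quality measures for such tasks are commonly modelled by submodular functions.

\begin{definition}[Submodular functions]
For $f:2^V\to\mathbb R$ write $f(e|S)=f(S\cup\{e\})-f(S)$. The function is monotone if $f(e|S)\ge0$ always, and submodular if $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y\subseteq V$. An \emph{objective} is a monotone submodular function with $f(\emptyset)=0$. We write $\OPT$ for a set maximizing $f$ among sets of size at most $k$.
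\end{definition}

\begin{definition}[Differential privacy, \cite{DMNS}]
Random variables $X,X'$ are $(\varepsilon,\delta)$-indistinguishable if $\Pr[X\in Y]\le e^\varepsilon\Pr[X'\in Y]+\delta$ for every set $Y$, and likewise with $X,X'$ exchanged. An algorithm is $(\varepsilon,\delta)$-DP if its outputs are $(\varepsilon,\delta)$-indistinguishable on any two data sets that differ in one record.
\end{definition}

Each data set $A$ determines an objective $f_A$. We assume \emph{sensitivity $1$}, meaning that one record changes each value $f_A(S)$ by at most $1$. Offline, the exponential mechanism \cite{MT} finds a set of value $f_A(\OPT)-O(k\log n/\varepsilon)$.

Chaturvedi, Nguyen and Nguyen \cite{CNN} introduced the streaming version of this problem. In one pass, retaining $\tilde O(k)$ elements, they obtain a $(1/2-\theta)$-approximation with additive error $\tilde O(k^{3/2}/\varepsilon)$. They reduce the error to $\tilde O(k/\varepsilon)$ when $f_A$ is \emph{decomposable}, that is, a sum of one bounded objective per record. Their lower bound is linear in $k$ and makes no use of the stream. It therefore leaves open that a few passes give the offline error for all objectives.

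\medskip\noindent\textbf{Problem statement:} An algorithm makes $p$ passes over the $n$ elements of $V$, in the same adversarial order each time, and keeps a \emph{buffer} of elements. An element can enter the buffer only when it arrives. The algorithm accesses the data only by querying $f_A$ on subsets of the buffer and the current element, and it outputs at most $k$ buffered elements. It has \emph{memory $s$} if on every input the expected peak size of the buffer is at most $s$. Its running time and other storage are unlimited. Only the output has to be private, and this must hold for every family $(f_A)$ of sensitivity $1$. The algorithm is \emph{$(c,E)$-accurate} if on every input its output $S$ satisfies $\Ex f_A(S)\ge c f_A(\OPT)-E$. As in \cite{CNN}, an upper bound $m\ge2$ on the values of $f_A$ is public. Throughout, $0<\varepsilon\le1$, and $\tilde O$ hides logarithms of $n$, $m$ and $1/\delta$.

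\medskip
Our main result is that for every fixed number of passes and every constant approximation factor, the error is polynomially larger than it is offline.

\begin{theorem}\label{thm:lb}
There is an absolute constant $C$ such that the following holds. Let $p\ge1$, $c\in(0,1]$, $\Gamma=(2p/c)^C$ and $m\ge k^2/\varepsilon$. Consider a $p$-pass, $(\varepsilon,\delta)$-DP, $(c,E)$-accurate algorithm with memory $1\le s\le(n/k)^{1/p}/\Gamma$.
\begin{enumerate}
\item[(a)] If $\delta=0$ and $k^{1/(2^p-1)}\ge\Gamma$, then
\[E\ge\frac{k^{1+1/(2^p-1)}}{\Gamma\varepsilon}.\]
\item[(b)] If $\delta\le\varepsilon^2/k$ and $k^{1/(3^p-1)}\ge\Gamma$, then
\[E\ge\frac{k^{1+1/(3^p-1)}}{\Gamma\varepsilon}\cdot\min\Big\{\sqrt{\ln(1/\delta)},\ k^{1/(3^p-1)}\Big\}.\]
\end{enumerate}
\end{theorem}

For $p=1$ this shows that the $k^{3/2}$ of \cite{CNN} cannot be improved, even with memory of order $n/k$. For growing $p$, taking $n=k^{O(p)}$ shows that algorithms with memory $\mathrm{poly}(k,\log n)$ need $\Omega(\log\log k)$ passes to reach error $k\,\mathrm{polylog}(n)/\varepsilon$. Our second result shows that the exponent $1/p$ in the memory bound is optimal for every $p$.

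\begin{theorem}\label{thm:ub}
Let $p\ge1$ and $\theta,\eta\in(0,1)$. Put $T=\lceil\log_{1+\theta}m\rceil+1$ and $L=\ln(9npT/\eta)$. There is a $p$-pass $(\varepsilon,0)$-DP algorithm that, with probability at least $1-\eta$, retains $O(TLkn^{1/p})$ elements and outputs a set of value at least
\[\Big(\frac12-\theta\Big)f_A(\OPT)-O\Big(\frac{p^2kL}{\theta^2\varepsilon}\Big).\]
\end{theorem}

Together the two theorems determine the number of passes exactly. Let the memory be $n^\alpha$, where $\alpha\in(0,1)$ and $1/\alpha$ is not an integer, and let $k$ be a sufficiently small power of $n$. Then $\lceil1/\alpha\rceil$ passes are necessary and sufficient for a constant factor with error $\tilde O(k/\varepsilon)$. Without privacy \cite{BMKK}, or with privacy and a decomposable objective \cite{CNN}, one pass and memory $\tilde O(k)$ suffice.

Extra passes are also used to beat the factor $1/2$. A pass spent in this way does not count against the lower bound.

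\begin{theorem}\label{thm:half}
Let $p\ge1$, $\gamma\in(0,1/2]$, $\Gamma=(2p/\gamma)^C$ and $m\ge k^2/\varepsilon$, where $C$ is an absolute constant. Statements (a) and (b) of Theorem~\ref{thm:lb} hold for every $(p+1)$-pass, $(\varepsilon,\delta)$-DP, $(1/2+\gamma,E)$-accurate algorithm with memory $1\le s\le(n/k)^{1/(p+1)}/\Gamma$.
\end{theorem}

\begin{corollary}\label{cor:two}
Fix $c\in(1/2,5/9)$ and let $m\ge k^2/\varepsilon$. Two passes and memory $\tilde O(k)$ suffice for factor $c$ with error $\tilde O(k^{3/2}/\varepsilon)$ when $0<\delta\le\varepsilon^2/k$, and with error $\tilde O(k^2/\varepsilon)$ when $\delta=0$. Up to logarithmic factors, both bounds are optimal among two-pass algorithms with memory $o(\sqrt{n/k})$.
\end{corollary}

We do not know whether the exponents of $k$ in Theorem~\ref{thm:lb} are optimal when $p\ge2$ and $c\le1/2$. Also, the algorithm of Theorem~\ref{thm:ub} takes time exponential in $k$; its purpose is to locate the memory threshold.

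We prove Theorem~\ref{thm:ub} in Section~\ref{sec:ub}, Theorem~\ref{thm:lb} in Section~\ref{sec:lb}, and Theorem~\ref{thm:half} and Corollary~\ref{cor:two} in Section~\ref{sec:half}.

\subsection{Related work}

The work \cite{GLMRT} began the study of private submodular maximization, with decomposable objectives, and proved a lower bound of $\Omega(k\log(n/k)/\varepsilon)$ under pure privacy. The work \cite{GKKMS} gave an efficient pure DP algorithm with essentially this error for decomposable objectives.

The work \cite{MBKK} introduced general objectives of bounded sensitivity. Its greedy algorithm has error $\tilde O(k^{3/2}/\varepsilon)$, or $\tilde O(k^2/\varepsilon)$ under pure privacy. The work \cite{CNN}, which is the closest to ours, attains the former error in one pass and proves a lower bound of $\Omega((kc/\varepsilon)\log(\varepsilon/\delta))$. The recent work \cite{ZM} notes the remaining gap of $\sqrt k$ to the lower bounds, which come from decomposable instances. We know of no published lower bound for this problem that exceeds the offline error.

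The work \cite{FNSZ} proved that a non-private one-pass algorithm with small memory cannot beat $1/2$, and \cite{NTMZMS} obtained $5/9$ in two passes. Section~\ref{sec:half} uses the coverage function of the former and the algorithm of the latter. The work \cite{HMM} proves a non-private multi-pass lower bound near $1-1/e$ from a tree of nested instances, in which later elements reveal which earlier ones mattered. Our instances are also nested, but without privacy they admit a constant factor in one pass. Our algorithm is a private version of the Sample-and-Prune method of \cite{KMVV}.

The work \cite{DSWZ} separated private from non-private space under cryptographic assumptions, and \cite{ELM} gave unconditional separations for user-level privacy under continual release. In those problems the stream itself is the private data. In ours the stream is public and there is a single output.

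\section{Preliminaries}

We use basic composition, under which the privacy parameters of adaptively chosen mechanisms add, and the following two standard tools \cite{DR}.

\begin{lemma}[Exponential mechanism, \cite{MT}]\label{lem:em}
Given $T$ candidates with scores of sensitivity $1$, sampling a candidate with probability proportional to $\exp(\lambda\cdot\mathrm{score})$ is $(2\lambda,0)$-DP. With probability at least $1-\eta$, its score is within $\lambda^{-1}\ln(T/\eta)$ of the maximum.
\end{lemma}

\begin{lemma}[Sparse vector, {\cite[Section 3.6]{DR}}]\label{lem:svt}
There is an $(\varepsilon,\delta)$-DP mechanism that compares up to $n$ adaptive queries of sensitivity $O(1)$ with thresholds, and halts after $k$ positive answers. With probability at least $1-\eta$, all comparisons are correct up to an additive $O(\sqrt{k\log(2/\delta)}\log(nk/\eta)/\varepsilon)$. For $\delta=0$ the bound is $O(k\log(nk/\eta)/\varepsilon)$.
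\end{lemma}

In the lower bounds, privacy is used only through the next lemma.

\begin{lemma}[Group privacy]\label{lem:group}
Let $f,f'$ be objectives bounded by $m$ with $\|f-f'\|_\infty\le g$, where $g$ is a positive integer. The outputs of an $(\varepsilon,\delta)$-DP algorithm on $f$ and $f'$ are $(\varepsilon g,\,ge^{\varepsilon g}\delta)$-indistinguishable.
\end{lemma}
\begin{proof}
For $g=1$, let $f_A$ be $f$ or $f'$ according to whether $A$ contains some fixed record. This family has sensitivity $1$. For general $g$, chain this case along the objectives $f+(i/g)(f'-f)$ for $i=0,\dots,g$.
\end{proof}

\subsection{Minima of submodular functions}

A minimum of submodular functions need not be submodular. The following sufficient condition is classical for two functions \cite{Lov}.

\begin{lemma}\label{lem:min}
Let $\Phi_0,\dots,\Phi_J$ be monotone and submodular, and suppose that every $\Phi_{i-1}-\Phi_i$ is monotone. Then $f=\min_i\Phi_i$ is monotone and submodular.
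\end{lemma}
\begin{proof}
Monotonicity is clear. Let $f(X)=\Phi_i(X)$ and $f(Y)=\Phi_j(Y)$, where without loss of generality $i\le j$. Since $\Phi_i-\Phi_j$ is monotone,
\begin{align*}
f(X)+f(Y)&=(\Phi_i-\Phi_j)(X)+\Phi_j(X)+\Phi_j(Y)\\
&\ge(\Phi_i-\Phi_j)(X\cap Y)+\Phi_j(X\cap Y)+\Phi_j(X\cup Y)\ \ge\ f(X\cap Y)+f(X\cup Y).\qedhere
\end{align*}
\end{proof}

\subsection{A fingerprinting inequality}

The next lemma is a form of the fingerprinting argument \cite{BUV}. Combining fingerprinting with group privacy to gain a factor $\sqrt{\log(1/\delta)}$ is an idea of \cite{SU}. For $K\ge2$, let $\mu_K$ be the law of $y+\xi$, where $y\in\{1,\dots,K\}$ and $\xi\in\{\pm1\}$ are uniform and independent. It gives mass $1/(2K)$ to each of $0,1,K,K+1$, and mass $1/K$ to each of $2,\dots,K-1$.

\begin{lemma}\label{lem:fp}
Let $Z:\{0,\dots,K+1\}^d\to[0,1]^d$ be a randomized map and let $\varepsilon'\ge1$. Suppose that $Z(x)$ and $Z(x')$ are $(\varepsilon',\delta')$-indistinguishable whenever $\|x-x'\|_\infty\le1$. Then for $x\sim\mu_K^d$,
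\[\frac1d\sum_{b=1}^d\Big(\Ex[Z(x)_b\mid x_b\le1]-\Ex[Z(x)_b\mid x_b\ge K]\Big)\le K\big(3\sqrt{\varepsilon'/d}+\delta'\big).\]
\end{lemma}
\begin{proof}
Write $x=y+\xi$ coordinatewise, and let $\phi_b(i)=\Ex[Z(x)_b\mid x_b=i]$. Put $X=-\langle Z(x),\xi\rangle$. By telescoping,
\[\Ex X=\sum_b\frac1{2K}\sum_{i=1}^K\big(\phi_b(i-1)-\phi_b(i+1)\big)=\sum_b\frac{\phi_b(0)+\phi_b(1)-\phi_b(K)-\phi_b(K+1)}{2K}.\]
So the left side of the lemma equals $(K/d)\Ex X$.

Let $X'=-\langle Z(y),\xi\rangle$. Conditioning on $(y,\xi)$ shows that $X$ and $X'$ are $(\varepsilon',\delta')$-indistinguishable. As $Z(y)$ is independent of $\xi$, Hoeffding's inequality gives $\Pr[X'>t]\le e^{-t^2/2d}$. Hence $\Pr[X>\sqrt{2\varepsilon'd}+u]\le e^{-u^2/2d}+\delta'$ for $u\ge0$. Since $X\le d$, integrating gives
\[\Ex X\le\sqrt{2\varepsilon'd}+\sqrt{\pi d/2}+\delta'd\le3\sqrt{\varepsilon'd}+\delta'd.\qedhere\]
\end{proof}

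\section{Private streaming above the threshold}\label{sec:ub}

In this section we prove Theorem~\ref{thm:ub}. In each pass the algorithm selects a whole batch with one call to the exponential mechanism, so it pays for $p$ selections rather than $k$. Each selected element is charged a price. The price rises slightly from pass to pass, so that elements left unattractive by one pass are very unlikely to be chosen in the next and need not be stored.

\paragraph{The algorithm.} Write $f=f_A$ and $\tau_{\min}=24p^2L/(\theta^2\varepsilon)$. For $t=1,\dots,p$, let $Y_t$ contain each element independently with probability $\rho_t=n^{t/p-1}$, so that $Y_p=V$. Do the following in parallel for the $T$ guesses $\tau=\tau_{\min}(1+\theta)^i$, $0\le i<T$.
\begin{enumerate}
\item Set $\sigma=\theta\tau/(3p)$, $\lambda=L/\sigma$, $\tau_t=\tau+2t\sigma$ and $S_0=\emptyset$.
\item In stage $t=1,\dots,p$, sample $B_t\subseteq Y_t\setminus S_{t-1}$ with $|B_t|\le k-|S_{t-1}|$, with probability proportional to $\exp\big(\lambda(f(S_{t-1}\cup B_t)-\tau_t|B_t|)\big)$. Set $S_t=S_{t-1}\cup B_t$.
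\end{enumerate}
Finally, choose one of the $T$ sets $S_p$ by the $(\varepsilon/2,0)$-DP exponential mechanism with score $f$.

Call stage $t$ \emph{regular} if both of the following hold.
\begin{enumerate}
\item[(i)] Every $e\in B_t$ has $f(e|S_t\setminus\{e\})>\tau_t-\sigma$.
\item[(ii)] If $|S_t|<k$, then every $e\in Y_t$ has $f(e|S_t)\le\tau_t+\sigma$.
\end{enumerate}

\begin{lemma}\label{lem:regular}
Given any $S_{t-1}$ and $Y_t$, each of (i) and (ii) fails with probability at most $\zeta=ne^{-L}$.
\end{lemma}
\begin{proof}
Fix $e$. On the batches for which (i) fails at $e$, removing $e$ is an injection into feasible batches that multiplies the weight by at least $e^{\lambda\sigma}=e^L$. These batches therefore have total probability at most $e^{-L}$. For (ii), add $e$ instead. Now take a union bound over $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
We start with privacy. The sets $Y_t$ do not depend on the data. By Lemma~\ref{lem:em} and composition, all stages of all guesses cost
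\[\sum_\tau2p\lambda=\sum_\tau\frac{6p^2L}{\theta\tau}\le\frac{12p^2L}{\theta^2\tau_{\min}}=\frac\varepsilon2.\]
The final selection costs another $\varepsilon/2$.

Next we carry out stage $t$ in pass $t$. If $|S_{t-1}|=k$ there is nothing to do. Otherwise let $X_t=\{e\in V:f(e|S_{t-1})>\tau_t-\sigma\}$. By submodularity, (i) implies $B_t\subseteq X_t$, so this event has probability at least $1-\zeta$. The law of $B_t$ is therefore a mixture, with weight $1-\zeta$ on its law conditioned on $B_t\subseteq X_t$ and weight $\zeta$ on a residual law. Before the pass we toss a coin to choose the component. For the first we store only $X_t\cap Y_t$, and for the second we store all of $Y_t$. This samples $B_t$ exactly.

To bound $|X_t\cap Y_t|$, put $u=n^{-1/p}$ and $s_0=2(k\ln(n+1)+L)/u$. For a fixed set $X$ and $t\ge2$, Markov's inequality applied to $(1+u)^{|X\cap Y_t|}$ gives
\[\Pr\big[X\cap Y_{t-1}=\emptyset,\ |X\cap Y_t|>s_0\big]\le e^{-\rho_{t-1}|X|}\,e^{u\rho_t|X|}(1+u)^{-s_0}\le e^{-us_0/2}.\]
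In the same way $\Pr[|Y_1|>s_0]\le e^{1-us_0/2}$. For each guess and stage, $X_t$ is one of at most $(n+1)^k$ fixed sets. If stage $t-1$ is regular then $X_t\cap Y_{t-1}=\emptyset$, because $\tau_t-\sigma=\tau_{t-1}+\sigma$. So except with probability $3pT\zeta+pTe^{1-L}\le2\eta/3$, all stages are regular, no residual law is used, and every stored set $X_t\cap Y_t$ has size at most $s_0$. In that case at most $T(s_0+k)$ elements are retained.

It remains to bound the utility when all stages are regular. If $|S_p|=k$, then (i) and submodularity give $f(S_t)-f(S_{t-1})\ge\tau|B_t|$ for each $t$, so $f(S_p)\ge k\tau$. If $|S_p|<k$, then (ii) gives $f(e|S_p)\le\tau+(2p+1)\sigma\le(1+\theta)\tau$ for every $e$, so $f(S_p)\ge f(\OPT)-(1+\theta)k\tau$.

If $f(\OPT)<2k\tau_{\min}$ the claimed utility is trivial. Otherwise some guess has $f(\OPT)/(1+\theta)\le2k\tau\le f(\OPT)$, and for it $f(S_p)\ge(1-\theta)f(\OPT)/2$ in both cases. The final selection loses at most $4L/\varepsilon$, except with probability $\eta/3$.
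\end{proof}

\begin{remark}
With $\eta\le1/n$ the memory bound also holds in expectation. To make it hold always, output $\emptyset$ as soon as it would be exceeded. With $\eta\le\delta/4$ the resulting algorithm is $(\varepsilon,\delta)$-DP.
\end{remark}

\section{Lower bound}\label{sec:lb}

In this section we prove Theorem~\ref{thm:lb}. We first describe the idea.

The stream is cut into segments, and each segment holds a smaller instance planted among many decoys. The data can \emph{mask} a segment, so that its planted elements look exactly like decoys unless the query includes elements of later segments. By the time those arrive, the planted elements have been discarded. The instance inside a masked segment thus loses a pass, and an element under $p$ nested masks is almost never found.

The objective is a minimum of many terms, and the data shifts each term by a constant. One record can shift all of these constants at once with sensitivity $1$, and so influence many masks. By fingerprinting, a private output cannot favour unmasked segments over masked ones. Since it misses the valuable elements that lie under $p$ masks, it must miss most of the others too.

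\subsection{The hard instances}

The parameters are a real $\Delta>0$ and positive integers $a\ge2$, $q$, $N$, $d_1,\dots,d_p$ and $R_1,\dots,R_p$. In this section $q=1$; we carry $q$ along for use in Section~\ref{sec:half}. Put
\[Q=a^2q,\qquad k_0=q,\qquad k_h=Qd_hk_{h-1},\qquad M_h=aq\Delta k_{h-1},\qquad K_h=aR_h.\]
Take an ordered tree of height $p$ in which each node of height $h\ge1$ has $Qd_h$ children, divided into $d_h$ consecutive \emph{blocks} of $Q$. Every node $v$ gets an ordered ground set $V_v$ and a function $f_v$ on it. A function applied to a larger set ignores the elements outside its ground set.

\paragraph{Leaves.} A leaf $v$ has $q$ distinguished elements, called \emph{needles}, and an objective $f_v\le q\Delta$ that takes the value $q\Delta$ on the set of its needles. In this section $V_v$ is just one needle, of value $\Delta$. There are $k_h$ needles below a node of height $h$.

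\paragraph{Ground sets.} Each non-root node $u$ has a \emph{segment} $W_u$, made of $|V_u|$ consecutive buckets of $N$ elements. The $i$th element of $V_u$ is placed at a uniformly random position of the $i$th bucket, independently of everything else. We call these choices the \emph{planting} of $u$. For an internal node $v$, the set $V_v$ is the concatenation of the segments of its children. The stream is the ground set of the root, padded to length $n$ with elements that contribute nothing.

\paragraph{Objectives.} Let $v$ have height $h\ge1$ and children $u_1,\dots,u_J$. For a child $u$ and $S\subseteq W_u$ define
\[F_u(S)=q\Delta\min\{|S|,\,ak_{h-1}\},\qquad G_u(S)=\min\Big\{\Big(1-\frac1a\Big)f_u(S)+\frac{\Delta|S|}a,\ \Delta k_{h-1}\Big\}.\]
The function $F_u$ treats all elements of the segment alike, while $G_u$ sees the planted instance.

Each block $b$ of $v$ has independent random variables $j_b$, uniform in $\{1,\dots,Q\}$, and $x_b\sim\mu_{K_h}$. Let
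\[r_b=\min\Big\{1,\ \max\Big\{0,\ \frac{x_b-(K_h-R_h)}{R_h}\Big\}\Big\}.\]
Then $r_b=1$ exactly when $x_b\ge K_h$, and $r_b=0$ when $x_b\le1$. Also $\Pr[r_b>0]=R_h/K_h=1/a$. Define \emph{offsets} by $\omega_0=0$ and
\[\omega_{(b-1)Q+j}=M_h\big(b-1+r_b\mathbf 1[j\ge j_b]\big),\qquad 1\le b\le d_h,\quad1\le j\le Q.\]
They are nondecreasing and at most $M_hd_h=\Delta k_h/a$. Finally let
\[f_v=\min_{0\le i\le J}\Phi_i,\qquad\text{where}\quad\Phi_i(S)=\omega_i+\sum_{j\le i}G_{u_j}(S)+\sum_{j>i}F_{u_j}(S).\]
The input $f$ is the function of the root.

The $j$th child in block $b$ is \emph{masked} if $j=j_b$ and $r_b=1$. If $u_i$ is masked, then $\omega_i-\omega_{i-1}\ge M_h$.

\begin{lemma}\label{lem:basic}
For every outcome of the random choices, the following hold.
\begin{enumerate}
\item Each $f_v$ is an objective whose marginals are at most $q\Delta$, and $f\le2\Delta k_p$.
\item The set of all $k_p$ needles has value at least $\Delta k_p$.
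\item For every $S$, we have $f(S)\le\sum_{\text{leaves }v}f_v(S)+p\Delta(k_p+|S|)/a$.
\item Changing the offsets of one node by at most $g$ each changes every value of $f$ by at most $g$.
\item If the child $u_i$ of $v$ is masked and $S$ misses $W_{u_j}$ for all $j>i$, then $f_v(S)=\min_{i'<i}\Phi_{i'}(S)$. This expression does not involve $G_{u_i}$, and the identity remains true if $G_{u_i}$ is replaced by any nonnegative function.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove the first two parts by induction on the height. The functions $F_u$ and $G_u$ are truncations of objectives, and hence objectives. If $|S|<ak_{h-1}$, then the marginal of a new element over $S$ is $q\Delta$ for $F_u$ and at most $q\Delta$ for $G_u$. If $|S|\ge ak_{h-1}$, both functions have reached their caps. So $F_u-G_u$ is monotone and nonnegative, and Lemma~\ref{lem:min} applies to $f_v$. The term $\Phi_0$ gives $f_v(\emptyset)=0$ and $f_v(\{e\})\le q\Delta$, and the term $\Phi_J$ gives $f_v\le2\Delta k_h$. On the set of needles, induction gives $F_u\ge G_u=\Delta k_{h-1}$ for each child, so every $\Phi_i$ is at least $\Delta k_h$.

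For the third part, the term $\Phi_J$ gives
\[f_v(S)\le\frac{\Delta k_h}a+\frac{\Delta|S\cap V_v|}a+\sum_jf_{u_j}(S),\]
and we sum this over the $p$ levels. The fourth part holds because every operation on the path from the changed node to the root is $1$-Lipschitz. For the fifth, if $i'\ge i$ then
\[\Phi_{i'}(S)-\Phi_{i-1}(S)=\omega_{i'}-\omega_{i-1}+G_{u_i}(S)-F_{u_i}(S)\ge M_h+0-M_h=0.\qedhere\]
\end{proof}

\subsection{Deriving the lower bound}

Say that a leaf is \emph{hit} if the output contains one of its needles. Let $g_h=\lceil M_h/R_h\rceil$. We will choose the parameters so that
\begin{equation}\label{eq:cond}
K_h\Big(3\sqrt{\max\{1,\varepsilon g_h\}/d_h}+g_he^{\varepsilon g_h}\delta\Big)\le\frac1a\qquad\text{for }h=1,\dots,p.
\end{equation}
The following is the key lemma. Its proof is given at the end of the section.

\begin{lemma}\label{lem:key}
Suppose that \eqref{eq:cond} holds, $2\Delta k_p\le m$ and $N\ge a^2(p+q)s$. For every $p$-pass $(\varepsilon,\delta)$-DP algorithm with memory $s$, the expected fraction of leaves that are hit is at most $(2p+2)/a$.
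\end{lemma}

The exponents in Theorem~\ref{thm:lb} come from making $\Delta$ as large as \eqref{eq:cond} allows.

\begin{lemma}\label{lem:param}
Given $a$, $q$ and $k$, there are parameters satisfying \eqref{eq:cond}, $(1-1/a)k\le k_p\le k$ and $\Delta\le k/(2\varepsilon)$ in each of the following cases.
\begin{enumerate}
\item[(a)] If $\delta=0$ and $y:=k^{1/(2^p-1)}/(18a^7q^4)\ge1$, we can take $\Delta\ge y/(2\varepsilon)$.
\item[(b)] If $\delta\le\varepsilon^2/k$ and $y:=k^{1/(3^p-1)}/(6a^4q^3)\ge1$, we can take $\Delta\ge y\min\{y,\sqrt{\ln(1/\delta)}\}/(12\varepsilon)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $D=\lfloor y\rfloor$, $\Delta=D/\varepsilon$, $R_h=1$ and $d_h=18a^5qDk_{h-1}$. Then $K_h=a$ and $1\le\varepsilon g_h\le2aqDk_{h-1}=d_h/(9a^4)$, which gives \eqref{eq:cond}. The recurrence is $k_h=18a^7q^2Dk_{h-1}^2$, so
\[k_p=q(18a^7q^3D)^{2^p-1}\le k.\]
Also $y/(2\varepsilon)\le\Delta\le k/(2\varepsilon)$.

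(b) Since $y\ge1$ we have $k\ge96^2$, so $\ln(1/\delta)\ge4$. Define the positive integers
\[\ell=\big\lfloor\min\{y^2,\tfrac14\ln(1/\delta)\}\big\rfloor,\qquad D=\lfloor y/\sqrt\ell\rfloor,\qquad g=\lfloor\ell/\varepsilon\rfloor.\]
Let $\Delta=gD$, $R_h=aqDk_{h-1}$ and $d_h=36a^2K_h^2\ell$. Then $y\sqrt\ell/(4\varepsilon)\le\Delta\le y^2/\varepsilon$, which implies both stated bounds on $\Delta$. The recurrence is $k_h=36a^8q^3D^2\ell\,k_{h-1}^3$, so
\[k_p=q(36a^8q^5D^2\ell)^{(3^p-1)/2}\le(6a^4q^3y)^{3^p-1}=k.\]
We have $g_h=g$ and $\max\{1,\varepsilon g\}\le\ell$, so the first term of \eqref{eq:cond} is at most $1/(2a)$. From $d_h\le k$ we get $K_h\le\sqrt{k/\ell}/(6a)$. Since $\sqrt\ell e^\ell\le e^{2\ell}\le\delta^{-1/2}$, the second term is at most
\[\frac{\sqrt{k\ell}\,e^\ell\delta}{6a\varepsilon}\le\frac{\sqrt{k\delta}}{6a\varepsilon}\le\frac1{6a}.\]

In both cases we finally increase $d_p$ as far as the constraint $k_p\le k$ allows. This preserves \eqref{eq:cond}, and as $d_p\ge a$ it yields $k_p\ge(1-1/a)k$.
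\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take $q=1$, $a=\lceil14p/c\rceil$ and $N=\lfloor(n/k)^{1/p}\rfloor$. If $C$ is large enough, Lemma~\ref{lem:param} applies and $N\ge a^2(p+1)s$. The instance has $k_pN^p\le n$ elements before padding, and its values are at most $2\Delta k\le m$. By Lemma~\ref{lem:basic}, $f(\OPT)\ge(1-1/a)\Delta k$. By Lemmas~\ref{lem:basic} and~\ref{lem:key}, the output $S$ satisfies
\[\Ex f(S)\le\frac{2p+2}a\Delta k+\frac{2p}a\Delta k.\]
Averaging the accuracy guarantee over the random instance gives $E\ge(c-(4p+3)/a)\Delta k\ge c\Delta k/2$. Substituting the bounds on $\Delta$ from Lemma~\ref{lem:param} proves both statements.
\end{proof}

\subsection{Proof of the key lemma}

We need one lemma that uses only the memory bound, and one that uses only privacy. For a node $u$, let $\mathcal M_u$ be the event that all non-root nodes on the path from the root to $u$, including $u$, are masked. It does not depend on the plantings.

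\begin{lemma}\label{lem:hide}
If $N\ge a^2(p+q)s$, then every leaf $v$ satisfies $\Pr[v\text{ is hit}\mid\mathcal M_v]\le2/a$.
\end{lemma}
\begin{proof}
Modify the algorithm so that it empties its buffer and outputs $\emptyset$ as soon as the buffer would exceed $as$ elements. By Markov's inequality, on each input this changes the output with probability at most $1/a$. Fix the coins of the modified algorithm, and fix all the variables $(j_b,x_b)$ so that $\mathcal M_v$ holds. Only the plantings remain random.

Let $v_0,\dots,v_p=v$ be the path from the root. \emph{Checkpoint $t$} is the moment in pass $t$ just after the last element of $W_{v_t}$ has been processed. Let $\mathcal E_t$ be the event that the buffer meets $V_{v_t}$ at checkpoint $t$. If $\mathcal E_t$ does not occur, the buffer misses $V_{v_t}$ from then until pass $t+1$ begins. (Queries made after a pass count as part of that pass.) In particular, $v$ can be hit only if $\mathcal E_p$ occurs. We show that
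\begin{equation}\label{eq:first}
\Pr[\mathcal E_t\text{ occurs and none of }\mathcal E_1,\dots,\mathcal E_{t-1}\text{ does}]\le as/N.
\end{equation}
Summing over $t$ then proves the lemma.

Let $f^{(t)}$ be obtained from $f$ by replacing $f_{v_t}$ with the zero function. It does not depend on the planting of $v_t$. Suppose that none of $\mathcal E_1,\dots,\mathcal E_{t-1}$ occurs in the run on $f$. We claim that every query $S$ made in this run before checkpoint $t$ has $f(S)=f^{(t)}(S)$.

This is clear if $S$ misses $V_{v_t}$. Otherwise, let $j\le t$ be the pass in which $S$ is queried. Then $S$ meets $V_{v_j}\supseteq V_{v_t}$. So the query precedes checkpoint $j$: for $j=t$ by assumption, and for $j<t$ because $\mathcal E_j$ did not occur. At the start of pass $j$ the buffer missed $V_{v_{j-1}}$: for $j=1$ it was empty, and for $j>1$ the event $\mathcal E_{j-1}$ did not occur. Hence every element of $S\cap V_{v_{j-1}}$ arrived in pass $j$ before checkpoint $j$, and $S$ misses the segments of all later siblings of $v_j$. As $v_j$ is masked, part 5 of Lemma~\ref{lem:basic} shows that $f_{v_{j-1}}(S)$ is unaffected by the replacement. Therefore so is $f(S)$, which proves the claim.

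So on the event in \eqref{eq:first}, the runs on $f$ and $f^{(t)}$ agree up to checkpoint $t$, and the buffer of the run on $f^{(t)}$ meets $V_{v_t}$ there. Once all plantings other than that of $v_t$ are fixed, this buffer is a fixed set of at most $as$ elements. Each of them lies in $V_{v_t}$ with probability at most $1/N$, which gives \eqref{eq:first}.
\end{proof}

Let $z_u$ be the fraction of the leaves below $u$ that are hit.

\begin{lemma}\label{lem:step}
Suppose that \eqref{eq:cond} holds and the algorithm is $(\varepsilon,\delta)$-DP. For every node $v$ with children $u_1,\dots,u_J$,
\[\Ex[z_v\mid\mathcal M_v]\le\frac1J\sum_{i=1}^J\Ex[z_{u_i}\mid\mathcal M_{u_i}]+\frac2a.\]
\end{lemma}
\begin{proof}
Let $v$ have height $h$, and write $u(b,j)$ for the $j$th child in block $b$. The event $\mathcal M_v$ concerns only the variables of proper ancestors of $v$. We condition on it throughout, which leaves the law of the variables $(j_b,x_b)$ of $v$ unchanged.

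Regard $x=(x_b)_b$ as an input, and all other randomness, including the $j_b$, as internal coins of the map $Z(x)_b=z_{u(b,j_b)}$. If $\|x-x'\|_\infty\le1$, the offsets of $v$ under $x$ and $x'$ differ by at most $M_h/R_h\le g_h$. Apply part 4 of Lemma~\ref{lem:basic} and Lemma~\ref{lem:group} for each fixing of the rest of the instance. This shows that $Z(x)$ and $Z(x')$ are $(\varepsilon g_h,g_he^{\varepsilon g_h}\delta)$-indistinguishable. Lemma~\ref{lem:fp} and \eqref{eq:cond} now give
\begin{equation}\label{eq:step}
\frac1{d_h}\sum_b\Ex[Z(x)_b\mid x_b\le1]\le\frac1{d_h}\sum_b\Ex[Z(x)_b\mid x_b\ge K_h]+\frac1a.
\end{equation}

The child $u(b,j)$ is masked exactly when $j_b=j$ and $x_b\ge K_h$. So on the right side,
\[\Ex[Z(x)_b\mid x_b\ge K_h]=\frac1Q\sum_j\Ex[z_{u(b,j)}\mid\mathcal M_{u(b,j)}].\]
When $r_b=0$, the instance depends neither on $j_b$ nor on the precise value of $x_b$. Since $\Pr[r_b>0]=1/a$, on the left side
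\[\Ex[Z(x)_b\mid x_b\le1]=\frac1Q\sum_j\Ex[z_{u(b,j)}\mid r_b=0]\ge\frac1Q\sum_j\Ex[z_{u(b,j)}]-\frac1a.\]
Substitute both into \eqref{eq:step}, and use that $z_v$ is the average of the $z_{u(b,j)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\beta_t$ be the average of $\Ex[z_u\mid\mathcal M_u]$ over the nodes $u$ at depth $t$. The quantity to be bounded is $\beta_0$. Lemma~\ref{lem:step} gives $\beta_{t-1}\le\beta_t+2/a$, and Lemma~\ref{lem:hide} gives $\beta_p\le2/a$.
\end{proof}

\section{Lower bound beyond one half}\label{sec:half}

In this section we prove Theorem~\ref{thm:half} and Corollary~\ref{cor:two}. A leaf under $p$ masks first becomes accessible in pass $p+1$. We therefore place at every leaf an instance on which one pass cannot beat $1/2$. We use the coverage construction of \cite{FNSZ}, with weights chosen for a short calculation. Since the algorithm may divide its budget unevenly among the leaves, we need a bound for sets of every size.

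The ground set of a leaf $v$ now consists of consecutive groups $P_1,\dots,P_q$ of $N$ elements each. One independent, uniformly random element $o_i\in P_i$ is a needle, and the others are \emph{ordinary}. We count these choices among the plantings. Put $\bar w_i=\sqrt{1-(i-1)/q}$ for $1\le i\le q+1$. There are $q$ items, and item $i$ has weight $w_i=\bar w_i-\bar w_{i+1}$, so that $\sum_{j\ge i}w_j=\bar w_i$.

The needle $o_i$ covers item $i$ and nothing else. An ordinary element of $P_i$ covers each item $j\ge i$ independently with probability $w_i/\bar w_i$. Let $\psi(S)$ be the expected weight covered by $S$, and set $f_v=q\Delta\psi$. This is an objective, it is at most $q\Delta$, and it equals $q\Delta$ on the needles. So Lemmas~\ref{lem:basic}, \ref{lem:param} and~\ref{lem:step} apply unchanged.

\begin{lemma}\label{lem:leaf}
The function $\psi$ has the following properties.
\begin{enumerate}
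\item If $S\subseteq P_1\cup\dots\cup P_i$ contains none of $o_1,\dots,o_{i-1}$, then $\psi(S)$ does not change when $o_i$ is made ordinary.
\item If $S\subseteq V_v$ contains no needle, then $q\psi(S)\le(q+|S|)/4+1+\ln q$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, $S\setminus\{o_i\}$ leaves each item $j\ge i$ uncovered with the same probability $\pi$. Adding the needle gains $\pi w_i$. Adding an ordinary element of $P_i$ gains $\pi\bar w_i\cdot w_i/\bar w_i$, which is the same.

For the second part, let $s_j=|S\cap P_j|$. Item $i<q$ is uncovered with probability $\pi_i=\prod_{j\le i}(\bar w_{j+1}/\bar w_j)^{s_j}$. Since $\ln(\bar w_j/\bar w_{j+1})\le1/(2(q-j))$ for $j<q$, we have $\sum_{i<q}\ln\pi_i\ge-|S|/2$. From $q!\le eq^{q+1/2}e^{-q}$ we get
\[-\sum_{i<q}\ln\bar w_i=\frac12\ln\frac{q^{q-1}}{q!}\ge\frac{q-1}2-\frac34\ln q.\]
Also $w_i=1/(q(\bar w_i+\bar w_{i+1}))\ge1/(2q\bar w_i)$. Using $x\ge1+\ln x$,
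\[q(1-\psi(S))\ge\frac12\sum_{i<q}\frac{\pi_i}{\bar w_i}\ge\frac12\sum_{i<q}(1+\ln\pi_i-\ln\bar w_i)\ge\frac34(q-1)-\frac38\ln q-\frac{|S|}4.\]
Rearranging gives the bound.
\end{proof}

\begin{lemma}\label{lem:hide2}
With these leaves, Lemmas~\ref{lem:hide} and~\ref{lem:key} hold for $(p+1)$-pass algorithms.
\end{lemma}
\begin{proof}
We extend the proof of Lemma~\ref{lem:hide}, in which \eqref{eq:first} still holds for $t\le p$. For $1\le i\le q$, let checkpoint $p+i$ be the moment in pass $p+1$ just after the last element of the group $P_i$ of $v$ has been processed. Let $\mathcal E_{p+i}$ be the event that the buffer then contains $o_i$. The leaf is hit only if one of these events occurs. Let $f^{(p+i)}$ be obtained from $f$ by making $o_i$ ordinary, so that it does not depend on the position of $o_i$.

Suppose that none of $\mathcal E_1,\dots,\mathcal E_{p+i-1}$ occurs, and let $S$ be queried before checkpoint $p+i$. We claim that $f(S)=f^{(p+i)}(S)$, and may assume $o_i\in S$. If the query is made in a pass $j\le p$, the earlier argument shows that $f_{v_{j-1}}(S)$ does not involve $G_{v_j}$, and the claim follows. Otherwise it is made in pass $p+1$, which began with no element of $V_v$ in the buffer. Then $S\cap V_v\subseteq P_1\cup\dots\cup P_i$. Moreover $S$ contains none of $o_1,\dots,o_{i-1}$, since they were discarded before $o_i$ arrived. Part 1 of Lemma~\ref{lem:leaf} gives the claim.

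As before, \eqref{eq:first} follows for $t=p+i$. The total probability is at most $1/a+(p+q)as/N\le2/a$. The proof of Lemma~\ref{lem:key} now applies without change.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Take $q=\lceil64/\gamma^2\rceil$, $a=\lceil28p/\gamma\rceil$ and $N=\lfloor(n/k)^{1/(p+1)}\rfloor$. If $C$ is large enough, Lemma~\ref{lem:param} applies and $N\ge a^2(p+q)s$. The instance has $k_pN^{p+1}\le n$ elements before padding, and at most $k/q$ leaves. A leaf that is hit contributes at most $q\Delta$, and the other leaves are bounded by part 2 of Lemma~\ref{lem:leaf}. With Lemmas~\ref{lem:basic} and~\ref{lem:hide2} this gives
\[\Ex f(S)\le\Delta k\Big(\frac12+\frac{1+\ln q}q+\frac{4p+2}a\Big).\]
We have $(1+\ln q)/q\le2/\sqrt q\le\gamma/4$ and $(4p+3)/a\le\gamma/4$. Since $f(\OPT)\ge(1-1/a)\Delta k$, it follows that $E\ge\gamma\Delta k/2$. Lemma~\ref{lem:param} completes the proof.
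\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
The lower bounds are Theorem~\ref{thm:half} with $p=1$. For the upper bounds we privatize the two-pass algorithm of \cite{NTMZMS} by the method of \cite{CNN}.

For each of the $T$ guesses $O=(1+\theta)^i$, $0\le i<T$, build a set $S$ of at most $k$ elements. Accept an element if its marginal is at least $2O/(3k)$ in the first pass, or at least $4O/(9k)$ in the second. Make these comparisons by Lemma~\ref{lem:svt} with budget $(\varepsilon/(2T),\delta/T)$, and choose among the guesses by Lemma~\ref{lem:em} with budget $\varepsilon/2$. This is $(\varepsilon,\delta)$-DP and retains at most $kT$ elements. For constant $\theta$ and $\eta$, with probability at least $1-\eta$ the final choice loses $\tilde O(1/\varepsilon)$ and all comparisons are correct up to some $\nu$. Here $\nu=\tilde O(\sqrt k/\varepsilon)$, or $\nu=\tilde O(k/\varepsilon)$ if $\delta=0$.

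We may assume $f(\OPT)\ge1$, so some guess has $f(\OPT)/(1+\theta)\le O\le f(\OPT)$. If its final set has fewer than $k$ elements, then $f(S)\ge f(\OPT)-4O/9-k\nu$. If the set fills up in the first pass, then $f(S)\ge2O/3-k\nu$. Otherwise the first pass ends with $xk<k$ elements, of value at least $\max\{2x/3,1/3\}\,O-k\nu\ge(4x+1)O/9-k\nu$. The second pass then adds at least $4(1-x)O/9-k\nu$. In all cases $f(S)\ge5O/9-2k\nu$. Taking $\theta$ and $\eta$ small enough gives factor $c$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BMKK} A.~Badanidiyuru, B.~Mirzasoleiman, A.~Karbasi and A.~Krause. Streaming submodular maximization: massive data summarization on the fly. KDD, 2014.
\bibitem{BUV} M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
\bibitem{CNN} A.~Chaturvedi, H.~L.~Nguyen and T.~Nguyen. Streaming submodular maximization with differential privacy. arXiv:2210.14315, 2022.
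\bibitem{DSWZ} I.~Dinur, U.~Stemmer, D.~P.~Woodruff and S.~Zhou. On differential privacy and adaptive data analysis with bounded space. arXiv:2302.05707, 2023.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{DR} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science, 2014.
\bibitem{ELM} A.~Epasto, X.~Lyu and P.~Manurangsi. Keeping a secret requires a good memory: space lower-bounds for private algorithms. arXiv:2602.12209, 2026.
\bibitem{FNSZ} M.~Feldman, A.~Norouzi-Fard, O.~Svensson and R.~Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. arXiv:2003.13459, 2020.
\bibitem{GKKMS} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi and A.~Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML, 2024.
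\bibitem{GLMRT} A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth and K.~Talwar. Differentially private combinatorial optimization. SODA, 2010.
\bibitem{HMM} M.~Hajiaghayi, D.~Mittal and M.~Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.
\bibitem{KMVV} R.~Kumar, B.~Moseley, S.~Vassilvitskii and A.~Vattani. Fast greedy algorithms in MapReduce and streaming. SPAA, 2013.
\bibitem{Lov} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, 1983.
\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem{MBKK} M.~Mitrovic, M.~Bun, A.~Krause and A.~Karbasi. Differentially private submodular maximization: data summarization in disguise. ICML, 2017.
\bibitem{NTMZMS} A.~Norouzi-Fard, J.~Tarnawski, S.~Mitrovi\'c, A.~Zandieh, A.~Mousavifar and O.~Svensson. Beyond $1/2$-approximation for submodular maximization on massive data streams. ICML, 2018.
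\bibitem{SU} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. arXiv:1501.06095, 2015.
\bibitem{ZM} R.~Zadicario and T.~Milo. Differentially private submodular maximization with a knapsack constraint. arXiv:2606.14951, 2026.
\end{thebibliography}

\end{document}
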